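\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bo}{\mathbf o}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\beps}{\boldsymbol\varepsilon}
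\newcommand{\wh}{\widehat}
\newcommand{\tuck}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{\bf Polynomial-Time Sparse Tucker Decomposition with a Dimension-Free Number of Lags for High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Tucker models of vector autoregression assume that the transition tensor has a sparse core in unknown orthonormal bases. Existing efficient methods provably find these bases for special patterns, such as diagonal or block diagonal ones. We give a polynomial-time algorithm for an arbitrary unknown pattern of interactions between response and predictor factors. Suppose that each factor has at most $D$ interactions, and that each nonzero temporal fibre of the core has at least $C_0D^3$ randomly perturbed entries. The algorithm then recovers the interaction graph and the response and predictor loadings, up to unavoidable symmetries, and it tolerates inverse-polynomial noise. The number of lags required does not depend on the dimension. From polynomially many observations we obtain a computable forecast whose excess risk is of the order of the number of parameters of the sparse model divided by the sample size. This can be smaller than the dense Tucker rate by a factor of the order of the number of lags. For generic cores on periodic lattices, six lags in one dimension and ten in two dimensions suffice for exact recovery, even when the interaction range grows polynomially.
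\end{abstract}

\section{Introduction}

Traffic networks, climate grids and economic panels produce many series that influence one another with delay. A standard model for such data is the $m$-dimensional vector autoregression (VAR) of order $p$,
\begin{equation}\label{var}
\by_t=\bW_1\by_{t-1}+\cdots+\bW_p\by_{t-p}+\beps_t .
\end{equation}
It has $m^2p$ coefficients, so accurate forecasting calls for additional structure. Basu and Michailidis \cite{BM} used sparsity of the matrices $\bW_k$, and Negahban and Wainwright \cite{NW} used low rank. Wang et al.\ \cite{WZLL} stacked the $\bW_k$ into a tensor $\cW\in\R^{m\times m\times p}$ and used a Tucker decomposition
\begin{equation}\label{tucker}
\cW=\cG\times_1\bA_1\times_2\bA_2\times_3\bA_3=:\tuck{\cG;\bA_1,\bA_2,\bA_3},\qquad \bA_a^\top\bA_a=\bI_{r_a}.
\end{equation}
However, a dense core $\cG$ still has $r_1r_2r_3$ entries, and it lets every factor interact with every other.

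Xia, Ng and Zhang \cite{XNZ}, whose work is our starting point, proposed to make the core sparse. Their aims were to single out the interactions that matter and to lower the forecast error. They combined an $\ell_1$ penalty on $\cG$ with graph penalties on the factors and reported good empirical results. However, their error bound concerns a global minimizer of a nonconvex problem, while their algorithm is only shown to reach a critical point. Neither result says that the interactions are found. The difficulty is that the zeros of the core disappear when the factors are rotated, so the rotations and the pattern must be found together.

Rotating a core to a sparse form is an old problem in three-way analysis. Kiers \cite{K97,K98} gave iterative procedures, and Kiers et al.\ \cite{KBR} proved uniqueness for certain $3\times3\times3$ patterns. Efficient algorithms with guarantees exist for diagonal patterns \cite{LRA} and block diagonal patterns \cite{CL,MM}. Brooksbank et al.\ \cite{BKW} extended these to patterns cut out by linear equations in labels attached to the indices. The closest formulation to ours is that of Ba et al.\ \cite{BMWS}, who seek the rotation that minimizes the number of edges in the common support of a family of symmetric matrices. They find the connected components by block diagonalization. Within a component, however, they rely on nonconvex optimization and grid search. Related results in dictionary learning treat one unknown basis with random supports \cite{SWW}, or local identifiability from many tensors \cite{SSB}. To our knowledge, no polynomial-time guarantee was available for a general connected pattern and a bounded number of slices.

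\subsection{Our Proposal}

We multiply the transition matrices together. There are $p^\ell$ alternating products $\bW_{k_1}\bW_{k_2}^\top\bW_{k_3}\cdots$ of length $\ell$. In the hidden bases, all of them vanish on the pairs of factors that are not joined by a walk of length $\ell$. We prove that, for a suitable $\ell$ of logarithmic size, they span \emph{all} matrices with that support. The span is computable, and it reveals groups of hidden coordinates. Once these groups are known, products of half the length suffice to refine them. Repeating this leads down to $\ell=1$. This idea gives three results.
\begin{itemize}
\item For every interaction graph of maximum degree $D$, a number of lags of order $D^3$ suffices for stable recovery of a perturbed core (Theorem \ref{main}). The exponent of the running time does not depend on $D$.
\item In model \eqref{var}, a polynomial-time estimator finds the graph exactly and forecasts at the parametric rate of the sparse model (Theorem \ref{forecast}).
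\item On periodic spatial lattices the number of lags can be independent of the degree as well (Theorem \ref{lattice}).
\end{itemize}

Klep and \v{S}penko \cite{KS} showed that words of logarithmic length in generic \emph{dense} matrices span the full matrix algebra; see also \cite{JC}. Our main technical result, Lemma \ref{key}, is a quantitative counterpart for an arbitrary sparsity pattern. Its proof follows the leave-one-out strategy of smoothed tensor analysis \cite{BCMV}. The new difficulty is that exponentially many walks reuse the same few random entries.

Section \ref{model} describes the model and states the error bounds. Section \ref{algo} presents and analyzes the algorithm. Section \ref{spatial} treats lattices, and Section \ref{concl} concludes. The remaining proofs are in the appendices.

\subsection{Preliminaries}

Table \ref{notation} lists the notation. The letter $C$ denotes absolute constants that may change from line to line. Running times count real arithmetic operations, and an $N\times N$ eigendecomposition costs $O(N^3)$.

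\begin{table}[htbp]
\centering\small
\caption{Notation.}\label{notation}
\begin{tabular}{l|l}
\toprule
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or spectral norm, Frobenius norm\\
$\cW_{(a)}$, $\sigma_r(\cdot)$ & Mode-$a$ unfolding, $r$-th largest singular value\\
$\vect$ & Row stacking, so that $\vect(\bx\by^\top)=\bx\otimes\by$\\
$\tr_2$ & Partial trace, the linear map with $\tr_2(\bX\otimes\mathbf Y)=\tr(\mathbf Y)\bX$\\
$\bQ_J$ & The columns of $\bQ$ indexed by $J$\\
$\bX|_{F^c}$ & The matrix $\bX$ with its entries in $F$ set to zero\\
$N_\ell(i)$ & The endpoints of the walks of length exactly $\ell$ from vertex $i$\\
$F_\ell$ & The symmetric relation $\{(i,j):j\in N_\ell(i)\}$\\
\bottomrule
\end{tabular}
\end{table}

We use the Davis--Kahan theorem \cite{SS} in the following form. Let a group of eigenvalues of a symmetric matrix $\bX$ be at distance at least $\theta$ from the others, and let $\wh\bX$ be symmetric with $\|\wh\bX-\bX\|_F\le\theta/8$. Then the corresponding spectral projectors differ by at most $C\|\wh\bX-\bX\|_F/\theta$ in Frobenius norm. Every orthonormal basis of one range is within the same bound of an orthonormal basis of the other. Singular subspaces are handled by passing to Gram matrices.

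\section{Sparse Tucker Decomposition and Its Interaction Graph}\label{model}

Let $V_1$ index the $r_1$ response factors and $V_2$ the $r_2$ predictor factors. We call these disjoint sets the \emph{sides} and put $n=r_1+r_2$. Write $\mathbf a_i$ for the column of $\bA_1$ or $\bA_2$ that belongs to $i$. For $i\in V_1$ and $j\in V_2$, let $\bg_{ij}=\bg_{ji}=\cG_{ij:}\in\R^{r_3}$ be the temporal fibre. Then \eqref{var} and \eqref{tucker} give
\[
\mathbf a_i^\top\by_t=\sum_{j\in V_2}\sum_{k=1}^p(\bA_3\bg_{ij})_k\,\mathbf a_j^\top\by_{t-k}+\mathbf a_i^\top\beps_t .
\]
Thus factor $j$ enters the equation of factor $i$ exactly when $\bg_{ij}\ne0$. These pairs are the edges $E$ of the bipartite \emph{interaction graph} $H$. The graph is unchanged by a rotation of $\bA_3$, so we do not try to fix that rotation.

Two vertices are \emph{$\ell$-twins} if they have the same set $N_\ell$, and \emph{twins} if they have the same neighbours. An orthogonal transformation of the columns $\mathbf a_i$ within a class of twins keeps every zero fibre zero, so the pattern cannot determine it. We call $(\bA_1',\bA_2',H')$ \emph{equivalent} to $(\bA_1,\bA_2,H)$ if it arises from such transformations and a renumbering of the vertices. If there are no twins, this means equality up to signs and order.

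\subsection{Non-asymptotic Error Bounds}

Put $C_0=88\cdot48^2$. We have not tried to optimize constants.

\begin{assumption}\label{a1}
$H$ is a fixed bipartite graph without isolated vertices. Its degrees are at most an integer $D\ge2$, and $\bg_{ij}=0$ for $ij\notin E$.
\end{assumption}

\begin{assumption}\label{a2}
The entries of $\cG$ are independent, and $\|\bg_e\|\le c$ for every $e\in E$. In each such fibre, at least $C_0D^3$ entries have densities bounded by $1/(c\rho)$, where $0<\rho\le1$.
\end{assumption}

Assumption \ref{a2} is the bounded-density model of smoothed analysis \cite{BV}. For example, an adversary picks the graph, the core, and $C_0D^3$ positions in each nonzero fibre. Those entries are then perturbed uniformly in an interval of length $c\rho$. All other entries are arbitrary, subject to the norm bound, and may be zero. Thus $p=r_3=C_0D^3$ is allowed for every $m$. The factor matrices need not be sparse, smooth or incoherent.

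\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. For $0<\delta<1$, put
\[
K=(nD/\delta)^{C}\rho^{-C\max\{1,\log_Dn\}} .
\]
There is a randomized algorithm that is given $r_1,r_2,D,c,\rho,\delta$ and a tensor $\wh\cW$, runs in time $(mp)^C$, and has the following property with probability at least $1-\delta$ over $\cG$.

For all $\bA_1,\bA_2,\bA_3$ in \eqref{tucker}, all $\epsilon\le1/K$, and all $\wh\cW$ with $\|\wh\cW-\cW\|_F\le c\epsilon$, it returns with probability at least $1-\delta$ a triple $(\wh\bA_1,\wh\bA_2,\wh H)$ such that
\begin{equation}\label{recovery}
\wh H=H',\qquad \|\wh\bA_1-\bA_1'\|_F+\|\wh\bA_2-\bA_2'\|_F\le K\epsilon
\end{equation}
for some $(\bA_1',\bA_2',H')$ equivalent to $(\bA_1,\bA_2,H)$.

Moreover, almost surely, every Tucker decomposition of $\cW$ with a core of size $r_1\times r_2\times r_3$ has at least $|E|$ nonzero temporal fibres.
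\end{theorem}

The constant $K$ is polynomial in $n$, $D$ and $1/\delta$ whenever $\rho\ge D^{-O(1)}$. Since $D$ is only an upper bound, it may be taken as large as Assumption \ref{a2} permits. With $\epsilon=0$, the algorithm finds a global minimizer of the number of nonzero fibres.

We now turn to forecasting. Let $\bx_t=(\by_{t-1}^\top,\dots,\by_{t-p}^\top)^\top$ have covariance $\Sigma$, and put $\|\mathcal X\|_\Sigma^2=\tr(\mathcal X_{(1)}\Sigma\mathcal X_{(1)}^\top)$. Then $\|\widetilde\cW-\cW\|_\Sigma^2$ is the excess mean squared error of the one-step forecast $\widetilde\cW_{(1)}\bx_t$ on an independent copy of the process.

\begin{assumption}\label{a3}
We have $\det(\bI-\sum_k\bW_kz^k)\ne0$ for $|z|\le1$, the process is stationary, and the $\beps_t$ are i.i.d.\ $N(0,\Sigma_\varepsilon)$. For some $B\ge2$, the covariance matrix of every finite stretch $(\by_1,\dots,\by_t)$ has its eigenvalues in $[1/B,B]$. Also $1/B\le c\le B$ and $\sigma_{r_3}(\cW_{(3)})\ge1/B$.
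\end{assumption}

The eigenvalue condition is the usual two-sided bound on the spectral density \cite{BM}. Since $\|\sum_k\bW_kz^k\|\le cD\sqrt p$ for $|z|\le1$, stability holds, for instance, when $cD\sqrt p\le1/2$.

\begin{theorem}\label{forecast}
Fix a core with the property in Theorem \ref{main}, let $r_3$ be known, and suppose that Assumption \ref{a3} holds. Observe $\by_{1-p},\dots,\by_{2T}$ with $T\ge(mpBK/\delta)^C$. There is a polynomial-time procedure that, with probability at least $1-4\delta$, recovers $H$ up to renumbering and returns $\widetilde\cW$ with
\begin{equation}\label{risk}
\|\widetilde\cW-\cW\|_\Sigma^2\le C\|\Sigma_\varepsilon\|\,\frac{r_3|E|+m(r_1+r_2)+pr_3+\log(1/\delta)}{T}.
\end{equation}
\end{theorem}

\begin{remark}
Apart from the confidence term, the numerator of \eqref{risk} counts the entries that must be estimated when $H$ is known. The bound contains neither $K$ nor a logarithm of the dimension. For comparison, take $r_1=r_2=m$, $r_3=p$, $Dp\le m$ and dense factors. Then \eqref{risk} is of order $m^2/T$.
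\begin{itemize}
\item The squared error bound for the Lasso \cite{BM} is of order $\|\cW\|_0\log(m^2p)/T$, and here $\|\cW\|_0=m^2p$.
\item The dense Tucker estimator of \cite{WZLL} is here ordinary least squares, with risk of order $m^2p/T$. The penalized estimator of that paper needs sparse factors.
\item The bound of \cite[Theorem 1]{XNZ} is of order $(s+\tilde s)\log(m^2p)/T$. There $s$ bounds $\|\cG\|_0$, but $\tilde s$ is by its definition at least $\|\cW\|_0=m^2p$.
\end{itemize}
Thus sparsity of the core saves a factor of order $p$ in polynomial time. The price is the large polynomial sample size in Theorem \ref{forecast}.
\end{remark}

\section{Word Span Algorithm}\label{algo}

We rescale so that $c=1$. In this section we also replace each $\bg_e$ by $\bA_3\bg_e\in\R^p$, which preserves all inner products. Let $\bS_k$ be the symmetric $n\times n$ matrix with $(\bS_k)_{ij}=\bg_{ij}(k)$ for $ij\in E$ and zeros elsewhere. For a word $w=k_1\cdots k_\ell$, put $\bS_w=\bS_{k_1}\cdots\bS_{k_\ell}$. The $(i,j)$ entries of all words of length $\ell$ form the vector
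\begin{equation}\label{psi}
\psi_{ij}^\ell=\big((\bS_w)_{ij}\big)_{|w|=\ell}=\sum_{\text{walks }e_1\cdots e_\ell\text{ from }i\text{ to }j}\bg_{e_1}\otimes\cdots\otimes\bg_{e_\ell}.
\end{equation}
For a subset $J$ of one side, define
\[
s_\ell(J)=\min_{\|x\|=1}\Big\|\sum_{i\in J}\sum_{j\in N_\ell(i)}x_{ij}\psi^\ell_{ij}\Big\| .
\]
Thus $s_\ell(J)>0$ means that the words of length $\ell$, restricted to the rows in $J$, span all matrices supported on $F_\ell$ in those rows.

The data are first compressed. Let $\wh\bU_a$ hold the top $r_a$ left singular vectors of $\wh\cW_{(a)}$ for $a=1,2$, and put
\begin{equation}\label{compress}
\wh\bM_k=\begin{pmatrix}0&\wh\bU_1^\top\wh\bW_k\wh\bU_2\\ \wh\bU_2^\top\wh\bW_k^\top\wh\bU_1&0\end{pmatrix}.
\end{equation}
Call an $n\times n$ matrix \emph{side-preserving} if it is block diagonal with blocks of sizes $r_1$ and $r_2$. If there is no noise and the two unfoldings have ranks $r_1$ and $r_2$, then \eqref{compress} equals $\bM_k=\bO\bS_k\bO^\top$ for an unknown side-preserving orthogonal matrix $\bO$. Our task is to find its columns $\bo_i$.

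Although there are $p^\ell$ words, the matrix $\Gamma_\ell=\sum_{|w|=\ell}\vect(\bM_w)\vect(\bM_w)^\top$ is easy to compute:
\[
\Gamma_0=\vect(\bI)\vect(\bI)^\top,\qquad \Gamma_{\ell+1}=\sum_k(\bM_k\otimes\bI)\Gamma_\ell(\bM_k\otimes\bI).
\]
In the basis $\bo_i\otimes\bo_j$ it is the Gram matrix of the vectors \eqref{psi}. Suppose that we know $\bP_J=\bO_J\bO_J^\top$ for the classes $J$ of a partition, and that each $s_\ell(J)$ is positive. The range of $(\bP_J\otimes\bI)\Gamma_\ell(\bP_J\otimes\bI)$ is then spanned by the vectors $\bo_i\otimes\bo_j$ with $i\in J$ and $j\in N_\ell(i)$. The projectors onto these ranges add up to
\begin{equation}\label{Pi}
\Pi=\sum_{(i,j)\in F_\ell}\bo_i\bo_i^\top\otimes\bo_j\bo_j^\top .
\end{equation}
Let $\bZ$ be the symmetric part of a standard Gaussian matrix. The variables $\bo_j^\top\bZ\bo_j$ are independent and standard normal, and
\begin{equation}\label{beta}
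\tr_2\big(\Pi(\bI\otimes\bZ)\big)=\sum_i\beta_i^\ell\,\bo_i\bo_i^\top,\qquad \beta_i^\ell=\sum_{j\in N_\ell(i)}\bo_j^\top\bZ\bo_j .
\end{equation}
So the eigenspaces of \eqref{beta} correspond to the classes of $\ell$-twins. These classes are the partition for the next round, which uses a shorter length.

A \emph{schedule} is a sequence $\ell_1>\dots>\ell_\tau\ge1$ such that all $\ell_\tau$-twins are twins. Algorithm \ref{alg} runs through a schedule. Its Step 3 is a Gauss--Newton correction, which stops the errors from compounding over the rounds. A disconnected graph is first split into its components by Lemma \ref{components}.

\begin{algorithm}[htbp]
\caption{Word span algorithm for a connected graph}\label{alg}
\textbf{Input:} $\wh\bM_1,\dots,\wh\bM_p$, a schedule, and a number $\kappa$.

Draw $\bZ$. Set $\bQ=\bI$, with its columns $\mathbf q_i$ grouped by side. For $\ell=\ell_1,\dots,\ell_\tau$:

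\smallskip
\textbf{Step 1.} Compute $\wh\Gamma_\ell$ from the $\wh\bM_k$. For each group $J$, take the spectral projector of $(\bQ_J\bQ_J^\top\otimes\bI)\wh\Gamma_\ell(\bQ_J\bQ_J^\top\otimes\bI)$ for the eigenvalues above $\kappa^{-2}/2$. Let $\wh\Pi$ be the sum of these projectors.

\smallskip
\textbf{Step 2.} Replace $\bQ$ by a side-preserving orthogonal matrix of eigenvectors of $\tr_2(\wh\Pi(\bI\otimes\bZ))$. Start a new group wherever consecutive eigenvalues differ by more than $\kappa^{-5}/2$. Let $F$ be the set of pairs with $(\mathbf q_i\otimes\mathbf q_j)^\top\wh\Pi(\mathbf q_i\otimes\mathbf q_j)>1/2$.

\smallskip
\textbf{Step 3.} Put $\bX_w=\bQ^\top\wh\bM_w\bQ$. Among the side-preserving skew-symmetric $\Omega$ that vanish on the diagonal block of every group, minimize
\begin{equation}\label{newton}
\sum_{|w|=\ell}\big\|(\bX_w+\bX_w\Omega-\Omega\bX_w)|_{F^c}\big\|_F^2 .
\end{equation}
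Replace $\bQ$ by $\bQ(\bI-\Omega/2)^{-1}(\bI+\Omega/2)$.

\smallskip
\textbf{Output:} $\bQ$, and the graph that joins two groups $J,J'$ completely when $\sum_k\|\bQ_J^\top\wh\bM_k\bQ_{J'}\|_F^2>\kappa^{-2}/2$.
\end{algorithm}

The matrix diagonalized in Step 2 is side-preserving, because each group lies in one side. The objective \eqref{newton} depends on the words only through $\wh\Gamma_\ell$, so they may be replaced by $n^2$ matrices obtained by factoring $\wh\Gamma_\ell$. Hence one round costs $O(\ell pn^5+n^8)$ operations. The estimate $\wh\bA_a$ is $\wh\bU_a$ times the $a$-th diagonal block of $\bQ$.

\subsection{Convergence Analysis}

Let $\cP_0=\{V_1,V_2\}$, and let $\cP_t$ be the partition into classes of $\ell_t$-twins.

\begin{definition}\label{regular}
Let $H$ be connected with degrees at most $D$, and let $\kappa\ge\max\{n,(D+1)^{\ell_1}\}$. The core is \emph{$\kappa$-regular} for a schedule if $1/\kappa\le\|\bg_e\|\le1$ for all $e\in E$ and, for every $t$, the bound $s_{\ell_t}(J)\ge1/\kappa$ holds for
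\begin{itemize}
\item[(a)] every $J\in\cP_{t-1}$, and
\item[(b)] every set $J=N_{\ell_t}(j)\cup\{i\}$ that is contained in one side.
\end{itemize}
\end{definition}

In this subsection the core is $\kappa$-regular and $\sum_k\|\wh\bM_k-\bM_k\|_F^2\le\epsilon^2$. We call $\bQ$ \emph{$\eta$-accurate} for a partition $\cP$ if its columns can be numbered so that the groups are the classes of $\cP$ and $\|\bQ-\bO\bR\|_F\le\eta$, where $\bR$ is orthogonal and block diagonal with respect to $\cP$.

Let $\mathcal E$ be the event that $\|\bZ\|_F\le\kappa^2$ and that, for every $t$, we have $|\beta_i^{\ell_t}-\beta_{i'}^{\ell_t}|\ge\kappa^{-5}$ whenever $i,i'$ are not $\ell_t$-twins. There are at most $\kappa^3$ such differences, each Gaussian with variance at least one. Also $\mathbb E\|\bZ\|_F^2\le n^2$. Hence $\mathbb P(\mathcal E)\ge1-2\kappa^{-2}$. The next two lemmas hold with absolute constants $C_1$ and $C_2$.

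\begin{lemma}[Splitting]\label{split}
Suppose that $\mathcal E$ holds, that $\bQ$ is $\eta$-accurate for $\cP_{t-1}$, and that $\eta+\epsilon\le\kappa^{-C_1}$. After Steps 1 and 2 of round $t$, the matrix $\bQ$ is $\kappa^{C_1}(\eta+\epsilon)$-accurate for $\cP_t$, and $F=F_{\ell_t}$.
\end{lemma}

\begin{lemma}[Correction]\label{correct}
Suppose that $\bQ$ is $\eta$-accurate for $\cP_t$, that $F=F_{\ell_t}$, and that $\eta+\epsilon\le\kappa^{-C_2}$. After Step 3 of round $t$, the matrix $\bQ$ is $\kappa^{C_2}(\eta^2+\epsilon)$-accurate for $\cP_t$.
\end{lemma}

\begin{theorem}\label{determ}
If the core is $\kappa$-regular and $\epsilon\le\kappa^{-C}$, then with probability at least $1-2\kappa^{-2}$ Algorithm \ref{alg} returns a matrix that is $\kappa^C\epsilon$-accurate for the partition into twins, and the graph $H$ in the same numbering.
\end{theorem}

\begin{proof}
Work on $\mathcal E$. We show that after round $t$ the matrix $\bQ$ is $2\kappa^{C_2}\epsilon$-accurate for $\cP_t$. For $t=0$, take $\bR=\bO^\top$. In the induction step, Lemma \ref{split} gives accuracy $\eta=3\kappa^{C_1+C_2}\epsilon$. For $C$ large, both lemmas apply and $\eta^2\le\epsilon$. So Lemma \ref{correct} restores the accuracy $2\kappa^{C_2}\epsilon$.

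The partition $\cP_\tau$ is the partition into twins. Between two of its classes, $H$ is complete or empty. The noiseless value of the final test statistic is accordingly at least $\kappa^{-2}$ or zero, so every test is decided correctly.
\end{proof}

\begin{remark}
The order $D^3$ in Assumption \ref{a2} cannot be lowered for this method. In the incidence graph of a projective plane of order $D-1$, the set $N_\ell(i)$ is a whole side for every $\ell\ge2$. Regularity then requires all $D(D^2-D+1)$ fibres to be linearly independent.
\end{remark}

\section{Spatial Lattices}\label{spatial}

Far fewer lags suffice when the graph grows slowly. Let $H_{L,R}^d$ be the graph whose sides are two copies of $(\mathbb Z/L\mathbb Z)^d$, with $x$ joined to $y$ when $y-x\in\{-R,\dots,R\}^d$, where $R\ge1$. For $d=1$ the slices of the core are periodic band matrices.

\begin{theorem}\label{lattice}
Suppose that one of the following conditions holds.
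\begin{itemize}
\item[(i)] The graph $H$ is connected, $12\log_2n<\ell<n$, and all $\ell$-twins are twins. Some spanning subgraph $H_0$ of maximum degree $\Delta$ has the same relation $F_\ell$ as $H$, and $r_3\ge2\Delta$.
\item[(ii)] $H=H^d_{L,R}$, the number $\ell=\lceil2^{d+5}(2R+1)^d\ln n\rceil$ satisfies $2\ell R+1<L$, and $r_3\ge2^{d+1}+2$.
\end{itemize}
Then Lebesgue almost every core supported on $H$ is, after rescaling, $\kappa$-regular for the schedule $(\ell)$ and some finite $\kappa$. In particular, Algorithm \ref{alg}, with exact zero tests in place of the $\kappa$-dependent thresholds, almost surely recovers $(\bA_1,\bA_2,H)$ from $\cW$ up to equivalence.
\end{theorem}

In (i) one may take $H_0=H$. Part (ii) allows $R$ of order $(L/\log L)^{1/(d+1)}$. Thus six matrices suffice to find hidden bases in which they have bandwidth of order $\sqrt{n/\log n}$, and ten suffice on a two-dimensional torus. Once the degree reaches $r_3$, every slice $\cG_{i::}$ of a generic core has full rank, so a search for slices of low rank cannot find the factors. Unlike Theorem \ref{main}, this result gives no polynomial bound on $\kappa$.

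\section{Concluding Remarks}\label{concl}

We have shown that the interaction graph of a perturbed sparse Tucker core, together with the response and predictor loadings, can be recovered in polynomial time for every pattern. The number of lags depends only on the maximum degree. The recovered structure yields the forecasting gain that a parameter count suggests.

The results are theoretical. The constant $C_0$ and the polynomial exponents are large, and we report no experiments. It remains open whether $O(D)$ lags suffice for all graphs with a running time polynomial in $D$, and whether \eqref{risk} is attainable at sample sizes nearly linear in $mp$.

\section*{Appendix A. Auxiliary Lemmas}

\begin{lemma}\label{key}
Suppose that Assumptions \ref{a1} and \ref{a2} hold with $c=1$. Let $J$ be a subset of one side with $|J|\le D^{2\ell}$, and let $i\in J$. Suppose that some walk $\gamma=(v_0,\dots,v_\ell)$ from $i$ to $j$ visits no vertex more than three times. Then, with probability at least $1-\delta$,
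\[
\operatorname{dist}\Big(\psi^\ell_{ij},\ \operatorname{span}\{\psi^\ell_{i'j'}:i'\in J,\ (i',j')\ne(i,j)\}\Big)\ge\delta^2\Big(\frac{\rho}{23D^{3/2}}\Big)^\ell .
\]
\end{lemma}

\begin{proof}
We use the original fibres in $\R^{r_3}$, which give the same distances. We shall construct a unit tensor that is orthogonal to the term in \eqref{psi} of every walk from $J$ other than $\gamma$.

\emph{Step 1. Reserving coordinates.} Put $h=8D^3$, $b=48^2$ and $e_t=v_{t-1}v_t$. Say that steps $t\ne u$ \emph{touch} if $e_t$ and $e_u$ share a vertex. Each vertex is an endpoint of at most six steps, so each step touches at most ten others. Each fibre has at least $11bh$ coordinates with bounded density. We can therefore choose greedily, for each $t$, a pool of $bh$ such coordinates of $\bg_{e_t}$, so that touching steps have disjoint pools. Divide each pool into $b$ cells of size $h$. We shall select one cell $I_t$ from each pool.

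Call a walk $\gamma'=(v_0',\dots,v_\ell')$ with $v_0'\in J$ \emph{separated} if $v_t'\ne v_t$ for all $t$. Its edges satisfy $e_t'\ne e_t$, because $v_t'$ and $v_t$ lie on the same side. We claim that the cells can be selected so that
\begin{equation}\label{Lambda}
\Lambda:=\sum_{\gamma'\text{ separated}}\ \prod_{t=1}^\ell\Big(1+\sum_{u:\,e_u=e_t'}|I_t\cap I_u|\Big)<(h/2)^\ell .
\end{equation}

\emph{Step 2. Proof of the claim.} Select the cells independently and uniformly. Expand the product. A term is specified by a walk $\gamma'$, a set $X\subseteq\{1,\dots,\ell\}$, and a map $u$ on $X$ with $e_{u(t)}=e_t'$. Its value is $\prod_{t\in X}|I_t\cap I_{u(t)}|$.

Since $u(t)\ne t$, the pairs $\{t,u(t)\}$ form a loopless multigraph that covers $X$. A spanning forest of it has at least $|X|/2$ edges. Bound each factor outside the forest by $h$. For any fixed set $I$ of size $h$ we have $\mathbb E|I_t\cap I|\le h/b$. Integrating out the leaves of the forest one at a time shows that the term has mean at most
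\[
h^{|X|}b^{-|X|/2}=(h/48)^{|X|}.
\]

For $X=\emptyset$ there are at most $|J|D^\ell\le(h/8)^\ell$ terms. For $X\ne\emptyset$, fix $t_0\in X$. There are at most $\ell$ choices of $u(t_0)$. Each determines $e_{t_0}'$, whose direction is fixed by parity. Extend the walk forwards and backwards from this edge. A step outside $X$ has at most $D$ choices. A step $t\in X$ has at most six choices of $u(t)$, since $e_{u(t)}$ must contain the current vertex, and $u(t)$ determines the step. So there are at most $\ell\,6^{|X|}D^{\ell-|X|}$ terms. Summing over $X$,
\[
\mathbb E\Lambda\le(h/8)^\ell+\ell(D+h/8)^\ell\le(4^{-\ell}+\ell2^{-\ell})(h/2)^\ell<(h/2)^\ell .
\]
Fix cells that satisfy \eqref{Lambda}. They do not depend on the values of the core.

\emph{Step 3. The test tensor.} Call the entries $\bg_{e_t}(x)$ with $x\in I_t$ \emph{live}. These $\ell h$ entries are distinct, since two steps along the same edge touch. Condition on all other entries.

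Let $Y_t$ be the space of vectors supported on $I_t$ and orthogonal to $\bg_e$ for every edge $e\ne e_t$ that shares a vertex with $e_t$. Such a fibre has no live entry in $I_t$. So $Y_t$ is fixed by the conditioning, and $\dim Y_t\ge h-2D\ge h/2$. Let $\pi_t$ be the orthogonal projector onto $Y_t$, and put $Y=Y_1\otimes\cdots\otimes Y_\ell$.

Let $\gamma'\ne\gamma$ be a walk of length $\ell$ from $J$. If it is not separated, there is a step $t$ such that the two walks agree at exactly one of the times $t-1$ and $t$. Then $\pi_t\bg_{e_t'}=0$, so its term is orthogonal to $Y$.

If $\gamma'$ is separated, then $\bg_{e_t'}$ has $\sum_{u:e_u=e_t'}|I_t\cap I_u|$ live entries in $I_t$. As the live entries vary, $\pi_t\bg_{e_t'}$ stays in a fixed space whose dimension is at most one more than this number. So the projections onto $Y$ of the terms of all separated walks lie in a fixed space of dimension at most $\Lambda<\dim Y$. Choose a unit vector $y\in Y$ orthogonal to that space. It does not depend on the live entries. It is orthogonal to every $\psi^\ell_{i'j'}$ with $i'\in J$ and $(i',j')\ne(i,j)$, and
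\[
f:=\langle y,\psi_{ij}^\ell\rangle=\langle y,\bg_{e_1}\otimes\cdots\otimes\bg_{e_\ell}\rangle .
\]
The distance in the lemma is at least $|f|$.

\emph{Step 4. Anticoncentration.} Some coordinate $y_{x_1\cdots x_\ell}$ with $x_t\in I_t$ has absolute value at least $h^{-\ell/2}$. Condition on everything except the variables $\xi_t=\bg_{e_t}(x_t)$. Then $f$ is affine in each $\xi_t$, and this coordinate is the coefficient of $\xi_1\cdots\xi_\ell$. If $\xi$ has density at most $1/\rho$, then for $\alpha\ne0$ and all $\beta$,
\[
\mathbb E|\alpha\xi+\beta|^{-1/2}\le|\alpha|^{-1/2}\rho^{-1}\int_{-\rho/2}^{\rho/2}|s|^{-1/2}\,ds=|\alpha|^{-1/2}(8/\rho)^{1/2}.
\]
Applying this to $\xi_\ell,\dots,\xi_1$ in turn gives $\mathbb E|f|^{-1/2}\le(8\sqrt h/\rho)^{\ell/2}$. Markov's inequality and $8\sqrt h\le23D^{3/2}$ complete the proof.
\end{proof}

The next lemma is the commutant method of Maehara and Murota \cite{MM}, with a bound on its conditioning in our setting.

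\begin{lemma}\label{components}
Let $H$ have no isolated vertices, let $\|\bg_e\|\le1$, and let $\kappa\ge n$. Suppose that $s_1(J)\ge1/\kappa$ for every set $J=N_1(j)\cup\{i\}$ contained in one side, and that $\sum_k\|\wh\bM_k-\bM_k\|_F^2\le\epsilon^2$ with $\epsilon\le\kappa^{-C}$. Then one can compute in polynomial time, with probability at least $1-2\kappa^{-2}$, a side-preserving orthogonal matrix that is $\kappa^C\epsilon$-accurate for the partition into connected components.
\end{lemma}

\begin{proof}
Let $\bX$ be symmetric and side-preserving, and let $i,j$ lie on opposite sides. The $(i,j)$ entries of the matrices $\bX\bS_k-\bS_k\bX$ form the vector
\[
\sum_{i'\in N_1(j)}\bX_{ii'}\bg_{i'j}-\sum_{j'\in N_1(i)}\bX_{j'j}\bg_{ij'} .
\]
The only edge that can occur in both sums is $ij$. Apply the hypothesis and sum over $i,j$ to get
\[
\kappa^2\sum_k\|\bX\bS_k-\bS_k\bX\|_F^2\ge\sum_{i\ne i'}\bX_{ii'}^2+\sum_{ij\in E}(\bX_{ii}-\bX_{jj})^2 .
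\]
By the Cauchy--Schwarz inequality along paths, the right side is at least $n^{-2}$ times the squared distance from $\bX$ to the diagonal matrices that are constant on components. Therefore the kernel of $\bX\mapsto(\bX\bM_k-\bM_k\bX)_k$ is spanned by the projectors $\bP_U$ of the components $U$, and the nonzero singular values of this map are at least $\kappa^{-2}$. By Davis--Kahan, thresholding the noisy map at $\kappa^{-2}/2$ gives the projector onto the kernel with error $\kappa^C\epsilon$.

The exact projector maps $\bZ$ to $\sum_U|U|^{-1}\tr(\bP_U\bZ)\bP_U$. These coefficients are independent Gaussians of variance at least $1/n$. With probability at least $1-2\kappa^{-2}$ they are $\kappa^{-5}$ apart and $\|\bZ\|_F\le\kappa^2$. Diagonalize the noisy projection of $\bZ$, group its eigenvalues as in Step 2, and apply Davis--Kahan again.
\end{proof}

\begin{lemma}\label{ls}
Suppose that Assumption \ref{a3} holds, and consider a window of $T$ consecutive times. Put $\wh\Sigma=T^{-1}\sum_t\bx_t\bx_t^\top$, and let $\mathcal D$ be the event $\Sigma/2\preceq\wh\Sigma\preceq2\Sigma$. Then $\mathbb P(\mathcal D^c)\le8B^4m^2p^2/T$.

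Let $\cT$ be a linear space of tensors of dimension at most $\nu$, determined by the data before the window and by independent randomness. Let $\widetilde\cW$ be the least squares estimator over $\cT$ on the window. On $\mathcal D$, outside an event of probability $\delta$,
\[
\|\widetilde\cW-\cW\|_\Sigma^2\le C\min_{\mathcal X\in\cT}\|\mathcal X-\cW\|_\Sigma^2+C\|\Sigma_\varepsilon\|\frac{\nu+\log(1/\delta)}T .
\]
\end{lemma}

\begin{proof}
The $T\times T$ covariance matrix between any two coordinate series of $\bx_t$ has spectral norm at most $B$. By the Gaussian fourth moment formula, each entry of $\wh\Sigma$ therefore has variance at most $2B^2/T$. The event $\mathcal D$ holds when $\|\wh\Sigma-\Sigma\|_F\le1/(2B)$, so Markov's inequality gives the first claim.

Put $\zeta(\mathcal X)=T^{-1}\sum_t\beps_t^\top\mathcal X_{(1)}\bx_t$, and condition on the information before the window. For fixed $\mathcal X$ and $\theta$, successive conditioning gives
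\[
\mathbb E\exp\Big(\theta T\zeta(\mathcal X)-\tfrac12\theta^2\|\Sigma_\varepsilon\|T\|\mathcal X\|_{\wh\Sigma}^2\Big)\le1 .
\]
If $\|\mathcal X\|_\Sigma=1$, it follows that $\mathbb P(\zeta(\mathcal X)>u,\ \mathcal D)\le\exp(-Tu^2/(4\|\Sigma_\varepsilon\|))$. The unit sphere of $\cT$ has a $1/2$-net of size at most $5^\nu$. Hence on $\mathcal D$, outside an event of probability $\delta$, we have $\zeta(\mathcal X)\le2u\|\mathcal X\|_\Sigma$ on all of $\cT$, where $u^2=C\|\Sigma_\varepsilon\|(\nu+\log(1/\delta))/T$.

Let $\mathcal X_0$ be the projection of $\cW$ onto $\cT$ in the norm $\|\cdot\|_{\wh\Sigma}$. The normal equations give $\|\widetilde\cW-\mathcal X_0\|^2_{\wh\Sigma}=\zeta(\widetilde\cW-\mathcal X_0)$, and so $\|\widetilde\cW-\mathcal X_0\|_\Sigma\le4u$. On $\mathcal D$ we also have $\|\mathcal X_0-\cW\|_\Sigma\le2\min_{\mathcal X\in\cT}\|\mathcal X-\cW\|_\Sigma$.
\end{proof}

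\section*{Appendix B. Proof of Theorem \ref{main}}

Rescale so that $c=1$. For a component with $n'$ vertices, let $\ell_1$ be the least number in $\{1,2,4,\dots\}$ with $D^{2\ell_1}\ge n'$. Use the schedule $\ell_1,\ell_1/2,\dots,1$. Either $\ell_1=1$ or $D^{\ell_1}<n'$. Thus $\ell_1\le\lambda:=\max\{1,\log_Dn\}$.

We check the hypotheses of Lemma \ref{key} for a length $\ell$ in this schedule. A side of the component has at most $D^{2\ell_1}$ vertices. A class of $2\ell$-twins is contained in $N_{2\ell}(j)$ for any $j$ in their common set $N_{2\ell}$, so it has at most $D^{2\ell}$ vertices. Also $|N_\ell(j)\cup\{i\}|\le D^\ell+1\le D^{2\ell}$. So every set in Definition \ref{regular} is small enough.

Next let $(i,j)\in F_\ell$. For $\ell=1$ the required walk is an edge. For $\ell\ge2$, the ball of radius $\ell/2-1$ around $j$ has fewer than $D^{\ell/2}<n'$ vertices. So a path of length $\ell/2$ starts at $j$. Follow a shortest path from $i$ to $j$. Its length $\ell'\le\ell$ has the parity of $\ell$. Then go $(\ell-\ell')/2$ steps along the path from $j$ and return. This walk visits no vertex more than three times.

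Apply Lemma \ref{key} to all these lengths, sets and pairs. Apply it also, with $\ell=1$, to the sets in Lemma \ref{components}. There are at most $2n^5$ applications, and we give each the failure probability $\delta/(2n^5)$. If each of at most $n^2$ vectors is at distance at least $\theta$ from the span of the others, their least singular value is at least $\theta/n$. So, with probability at least $1-\delta$, all the required numbers $s_\ell(J)$ are at least $1/\kappa$, where
\[
\kappa=4n^{11}\delta^{-2}\big(23D^{3/2}/\rho\big)^\lambda\le(nD/\delta)^C\rho^{-\lambda}.
\]
On this event $\|\bg_e\|\ge1/\kappa$ for every edge, so every component is $\kappa$-regular. Moreover,
\[
\|\bx^\top\cG_{(1)}\|^2=\sum_{j\in V_2}\Big\|\sum_{i\in N_1(j)}x_i\bg_{ij}\Big\|^2\ge\kappa^{-2}\|\bx\|^2,
\]
and likewise in mode 2. Thus $\sigma_{r_a}(\cW_{(a)})\ge1/\kappa$ for $a=1,2$, while $\|\cW\|_F\le n$.

By Davis--Kahan there are orthogonal $\bO_a$ with $\|\wh\bU_a-\bA_a\bO_a^\top\|_F\le\kappa^C\epsilon$. Hence the matrices \eqref{compress} have total error at most $\kappa^C\epsilon$, with $\bO=\bO_1\oplus\bO_2$. Apply Lemma \ref{components} and compress the $\wh\bM_k$ to each group of columns. This gives an instance of Algorithm \ref{alg} for each component, of known size and with error at most $\kappa^C\epsilon$. Theorem \ref{determ}, with fresh randomness for each component, now gives \eqref{recovery}. The failure probability is at most $2(n+1)\kappa^{-2}\le\delta$. Since $\ell_1\le n\le2m$, the running time is $(mp)^C$.

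It remains to prove minimality. By Lemma \ref{key} with $\ell=1$, almost surely $s_1(J)>0$ for all subsets $J$ of a side with $|J|\le D^2$. As above, the first two unfoldings of $\cW$ then have ranks $r_1$ and $r_2$. So any other decomposition, with core $\cG'$ and third factor $\bA_3'$, satisfies $\cG'\times_3\bA_3'=\tuck{\cG;\bX,\mathbf Y,\bA_3}$ with $\bX$ and $\mathbf Y$ invertible. Permute the rows of $\bX$ so that its diagonal has no zero.

For each $i\in V_1$, the vectors $\sum_{i'}\bX_{ii'}\bg_{i'j}$ with $j\in N_1(i)$ are nontrivial combinations of disjoint sets of fibres. All these fibres start in $N_2(i)$, and $s_1(N_2(i))>0$. Hence the vectors are linearly independent. So the slice $\cG'_{i::}$ has rank at least $\deg i$, and it has at least $\deg i$ nonzero fibres. Summing over $i$ gives $|E|$.\qed

\section*{Appendix C. Proof of Theorem \ref{forecast}}

Split the sample into two windows of length $T$. Write $\Xi$ for quantities of the form $(mpBK/\delta)^C$. With probability at least $1-\delta$, the event $\mathcal D$ of Lemma \ref{ls} holds on both windows.

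Let $\wh\cW$ be the unrestricted least squares estimator on the first window. Lemma \ref{ls} gives $\|\wh\cW-\cW\|_F\le\Xi/\sqrt T\le c/K$. So Theorem \ref{main} applies and returns $\wh\bA_1$, $\wh\bA_2$ and the correct graph $\wh H$. Let $\wh\bA_3$ hold the top $r_3$ left singular vectors of $\wh\cW_{(3)}$. Let $\wh\cG$ be $\tuck{\wh\cW;\wh\bA_1^\top,\wh\bA_2^\top,\wh\bA_3^\top}$ with the fibres outside $\wh H$ set to zero. By \eqref{recovery} and Davis--Kahan, there is a decomposition $\cW=\tuck{\cG';\bA_1',\bA_2',\bA_3'}$ with $\cG'$ supported on $\wh H$ and
\[
\|\wh\cG-\cG'\|_F+\sum_{a=1}^3\|\wh\bA_a-\bA_a'\|_F\le\Xi/\sqrt T .
\]

Let $\cT$ be the linear space of all tensors
\[
\tuck{\mathcal C;\wh\bA_1,\wh\bA_2,\wh\bA_3}+\tuck{\wh\cG;\bX_1,\wh\bA_2,\wh\bA_3}+\tuck{\wh\cG;\wh\bA_1,\bX_2,\wh\bA_3}+\tuck{\wh\cG;\wh\bA_1,\wh\bA_2,\bX_3},
\]
where $\mathcal C$ is supported on $\wh H$ and the $\bX_a$ are arbitrary. Its dimension is at most $r_3|E|+m(r_1+r_2)+pr_3$. Let $\widetilde\cW$ be the least squares estimator over $\cT$ on the second window. This is the classical one-step construction \cite[Section 5.7]{vdV}.

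Expand $\tuck{\cG';\bA_1',\bA_2',\bA_3'}$ multilinearly around the estimates. The terms of orders zero and one lie in $\cT$. Hence $\min_{\mathcal X\in\cT}\|\mathcal X-\cW\|_\Sigma^2\le\Xi/T^2$. The matrix $\Sigma_\varepsilon$ is a Schur complement of the covariance of $(\by_t,\bx_t)$, so $\|\Sigma_\varepsilon\|\ge1/B$. If the exponent in the sample size condition is large enough, then $\Xi/T^2\le\|\Sigma_\varepsilon\|/T$. Lemma \ref{ls} now gives \eqref{risk}. We have excluded four events, each of probability at most $\delta$.\qed

\section*{Appendix D. Proofs of Lemmas \ref{split} and \ref{correct}}

Put $\ell=\ell_t$. We write $x\lesssim y$ for $x\le\kappa^Cy$, where $C$ is absolute and in particular independent of $t$.

Let $\bS$ be the vertical stack of the $\bS_k$. Since $\|\bS\bx\|^2=\sum_i\|\sum_{j\in N_1(i)}x_j\bg_{ij}\|^2\le D^2\|\bx\|^2$, we have $\|\bS\|\le D$. The stack of all words of length $\ell$ is a product of $\ell$ matrices of the form $\bI\otimes\bS$, and it has $n$ columns. The same holds for the $\bM_k$. For $\epsilon\le1$, telescoping gives
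\begin{equation}\label{words}
\Big(\sum_w\|\bM_w\|_F^2\Big)^{1/2}\le\sqrt nD^\ell\lesssim1,\qquad
\Big(\sum_w\|\wh\bM_w-\bM_w\|_F^2\Big)^{1/2}\le\sqrt n\,\ell(D+1)^{\ell-1}\epsilon\lesssim\epsilon .
\end{equation}

The relation $F_\ell$ is symmetric, so it is a union of products of classes of $\cP_t$. Consequently, if $\bR$ is orthogonal and block diagonal for $\cP_t$, then for all $\bX$,
\begin{equation}\label{commute}
(\bR^\top\bX\bR)|_{F_\ell^c}=\bR^\top(\bX|_{F_\ell^c})\bR .
\end{equation}

\begin{proof}[Proof of Lemma \ref{split}]
We have $\|\bQ_J\bQ_J^\top-\bP_J\|_F\le2\eta$. By \eqref{words}, each matrix in Step 1 differs by $\lesssim\eta+\epsilon$ from $(\bP_J\otimes\bI)\Gamma_\ell(\bP_J\otimes\bI)$. By Definition \ref{regular}(a), the nonzero eigenvalues of the latter are at least $\kappa^{-2}$. Davis--Kahan gives $\|\wh\Pi-\Pi\|_F\lesssim\eta+\epsilon$, with $\Pi$ as in \eqref{Pi}.

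On $\mathcal E$, the matrix in Step 2 therefore differs by $\lesssim\eta+\epsilon$ from \eqref{beta}. The distinct eigenvalues of \eqref{beta} are at least $\kappa^{-5}$ apart, and its eigenspaces are the ranges of the $\bP_J$ with $J\in\cP_t$. So the groups are correct, and Davis--Kahan gives the claimed accuracy.

By \eqref{commute}, the statistic that defines $F$ equals $\mathbf 1\{(i,j)\in F_\ell\}$ when it is evaluated at $\Pi$ and $\bO\bR$. Its error is $\lesssim\eta+\epsilon$, which is below $1/2$ for $C_1$ large. Hence $F=F_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{correct}]
Call $\Omega$ admissible if it is allowed in Step 3. We first show that every admissible $\Omega$ satisfies
\begin{equation}\label{rigid}
\sum_w\big\|(\bS_w\Omega-\Omega\bS_w)|_{F^c}\big\|_F^2\ge\frac{\|\Omega\|_F^2}{2\kappa^2}.
\end{equation}
Let $(i,j)\notin F$, with $i$ on the side that contains $N_\ell(j)$. As $w$ varies, the $(i,j)$ entries on the left form the vector
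\[
\sum_{j'\in N_\ell(i)}\Omega_{j'j}\psi^\ell_{ij'}-\sum_{i'\in N_\ell(j)}\Omega_{ii'}\psi^\ell_{i'j}.
\]
The index pairs of these $\psi^\ell$ are distinct, because $i\notin N_\ell(j)$. By Definition \ref{regular}(b), the squared norm of the vector is at least $\kappa^{-2}\sum_{i'\in N_\ell(j)}\Omega_{ii'}^2$. Now let $i,i'$ lie on the same side and in different classes. After possibly swapping them, there is a vertex $j\in N_\ell(i')\setminus N_\ell(i)$. So $\Omega_{ii'}^2=\Omega_{i'i}^2$ is counted at least once. This proves \eqref{rigid}. By \eqref{commute}, it also holds with $\bR^\top\bS_w\bR$ in place of $\bS_w$.

Since $\bQ$ is $\eta$-accurate, $\bQ^\top\bO\bR=\exp\Theta$ for a side-preserving skew-symmetric $\Theta$ with $\|\Theta\|_F\le2\eta$. Write $\Theta=\Omega_0+\Theta_0$, with $\Omega_0$ admissible and $\Theta_0$ block diagonal for $\cP_t$. Replacing $\bR$ by $\bR\exp(-\Theta_0)$, we obtain
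\begin{equation}\label{gauge}
\|\bQ^\top\bO\bR-\bI-\Omega_0\|_F\le C\eta^2,\qquad\|\Omega_0\|_F\le2\eta .
\end{equation}
The matrix
\[
\bR^\top\bS_w\bR=(\bQ^\top\bO\bR)^\top(\bQ^\top\bM_w\bQ)(\bQ^\top\bO\bR)
\]
vanishes outside $F$. By \eqref{words} and \eqref{gauge}, the square root of \eqref{newton} at $\Omega_0$ is therefore $\lesssim\eta^2+\epsilon$. The same bound holds at the minimizer $\Omega$.

The family $(\bX_w)$ differs from $(\bR^\top\bS_w\bR)$ by $\lesssim\eta+\epsilon$. So \eqref{rigid} shows that, for $C_2$ large, the linear part of the least squares problem has least singular value at least $1/(2\kappa)$. Hence $\|\Omega-\Omega_0\|_F\lesssim\eta^2+\epsilon$. The updated matrix is orthogonal and equals $\bQ(\bI+\Omega)$ up to an error $C\|\Omega\|_F^2$. By \eqref{gauge}, its distance from $\bO\bR$ is $\lesssim\eta^2+\epsilon$.
\end{proof}

\section*{Appendix E. Proof of Theorem \ref{lattice}}

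(i) It suffices to find one core supported on $H$ with $s_\ell(V_1)>0$ and $s_\ell(V_2)>0$. The two Gram determinants are then nonzero polynomials in the entries, so the same holds for almost every core. Positivity passes to subsets of a side, which gives regularity for a finite $\kappa$. It also shows that the first two unfoldings of the core have full row rank. Indeed, if $\bx$ is supported on one side and $\bx^\top\bS_k=0$ for all $k$, then $\sum_ix_i\psi_{ij}^\ell=0$ for all $j$, and so $\bx=0$. Exact recovery then follows from \eqref{Pi} and \eqref{beta}.

The graph $H_0$ is connected. For odd $\ell$, this holds because $F_\ell$ contains every edge of $H$. For even $\ell$, it contains every pair at distance two in $H$, so each side lies in one component of $H_0$, and $H_0$ has an edge.

For each $(i,j)\in F_\ell$, take a shortest path from $i$ to $j$ in $H_0$, of length $\ell'$. Enlarge it to a tree in $H_0$ with $(\ell+\ell')/2<n$ edges, and traverse each added edge twice. This gives a walk $\gamma_{ij}$ of length $\ell$ with at least $\ell/2$ distinct edges.

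By K\H{o}nig's theorem, the edges of $H_0$ can be coloured with $\Delta$ colours so that each colour class is a matching. Give each edge, in addition, an independent uniform bit. Fix $\gamma_{ij}$, with edges $e_t$, and a vertex $i'\ne i$ on the side of $i$. At most one walk from $i'$ has the same sequence of colours. It never meets $\gamma_{ij}$ at the same time, since the colours also determine both walks backwards. So its edges satisfy $e_t'\ne e_t$.

The equations $\mathrm{bit}(e_t)=\mathrm{bit}(e_t')$ form a loopless multigraph that covers at least $\ell/2$ variables. A spanning forest has at least $\ell/4$ edges, so all the equations hold with probability at most $2^{-\ell/4}$. Since $n^32^{-\ell/4}<1$, we can fix the bits so that, for each $(i,j)\in F_\ell$, no other walk from the side of $i$ has the same colours and bits as $\gamma_{ij}$.

For $e\in H_0$, let $\bg_e$ be the standard basis vector of $\R^{2\Delta}\subseteq\R^{r_3}$ indexed by its colour and bit. Put $\bg_e=0$ otherwise. At the word read along $\gamma_{ij}$, the vector $\psi^\ell_{ij}$ equals one, and every other $\psi^\ell_{i'j'}$ with $i'$ on the same side equals zero. So these vectors are linearly independent.

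\medskip
(ii) Put $D=(2R+1)^d$. The set $N_\ell(x)$ is the box $x+\{-\ell R,\dots,\ell R\}^d$ on the appropriate side. These boxes are distinct, because $2\ell R+1<L$. Also $12\log_2n<\ell<n$. By (i), it remains to construct $H_0$ with $\Delta\le2^d+1$.

Call the displacements in $\{-R,R\}^d$ corners. Give the edges of $H$ independent uniform labels in $[0,1]$. Select an edge if its label is the smallest among all edges that meet it. The selected edges form a matching, and each edge is selected with probability at least $1/(2D)$. Let $H_0$ consist of the corner edges and this matching.

Fix $(x,y)\in F_\ell$. In each coordinate, the sums of $\ell-1$ terms $\pm R$ run from $-(\ell-1)R$ to $(\ell-1)R$ in steps of $2R$. So $y-x$ is a sum of $\ell-1$ corners and one displacement $u\in\{-R,\dots,R\}^d$. Some corner $a$ occurs $k\ge(\ell-1)/2^d$ times. Put these steps first, and insert $u$ after $t$ of them, where $0\le t\le k$. The resulting walk lies in $H_0$ if its edge from $x+ta$ to $x+ta+u$ is selected.

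For distinct multiples $t$ of four, the endpoints of these edges are at least $3R$ apart in the first coordinate. No edge meets two of them, so they are selected independently. There are at least $k/4$ such values of $t$. Hence the probability that none of these walks lies in $H_0$ is at most
\[
\exp\Big(-\frac{\ell-1}{2^{d+3}D}\Big)<n^{-2}.
\]
A union bound over $F_\ell$ shows that a suitable $H_0$ exists.\qed

\end{document}
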